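# A Discrepancy Principle for Isotropic Total Variation Denoising That Lowers the Mean Squared Error of Every Image

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parameter selection rules for total variation (TV) restoration are judged by how much they improve on the observed image. We ask whether any rule is guaranteed to improve on it at all. We consider isotropic TV with periodic boundary conditions and Gaussian white noise of known variance $\sigma^2$. Morozov's principle can nearly double the mean squared error, and the degrees-of-freedom correction of Wen and Chan can also increase it. We prove that the damped principle $\|f-g\|^2+\mathrm{TV}(f)/\lambda=a\sigma^2$ strictly lowers the mean squared error of every image with $n$ pixels and sides at least 3, provided that $0<a\le n/4-2$. This threshold is exact when both sides are even. For square images of side at least 32, a rule that mixes two values of $a$ keeps the guarantee. It is also within a logarithmic factor of the minimax risk on TV balls of radius between $\sigma\sqrt n$ and $\sigma n$. For invertible periodic blurs we give explicit ranges of $a$ on which the inverse filter is beaten for every image. These ranges are nonempty for large square images when the condition number is bounded.**

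***Index Terms*—Regularization parameter, discrepancy principle, total variation (TV), degrees of freedom, Stein phenomenon.**

## I. Introduction

An image $f^*$ with $n=n_1n_2$ pixels is observed as

$$g=Hf^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I),\tag{1}$$

where the blur $H$ and the noise level $\sigma$ are known. TV restoration [18] estimates $f^*$ by solving

$$\min_f\Big\{\mathrm{TV}(f)+\frac\lambda2\|Hf-g\|^2\Big\}.\tag{2}$$

Morozov's discrepancy principle [16] fixes $\lambda$ through $\|Hf-g\|^2=\tau n\sigma^2$ with $\tau=1$. This tends to oversmooth, and a classical remedy replaces $\tau n$ by the degrees of freedom (DF) of the residual [5], [7]. Wen and Chan [22] carried the remedy over to TV. They solve the problem with $\tau=1$, insert the resulting $\lambda$ in

$$\tau=\tfrac1n\operatorname{tr}(\lambda tHH^T+I)^{-1},\tag{3}$$

and solve it again. Here $t$ is the step size of their primal-dual method. They measure success by the improvement in signal-to-noise ratio over $g$.

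Such a method is meant to run unsupervised, so one would like the improvement to be positive whatever the image. For denoising ($H=I$) the question is this: *can $\lambda$ be chosen from the data so that $\mathbb E\|f-f^*\|^2<n\sigma^2$ for every $f^*$?* The rules above fail the test. On a checkerboard of growing contrast, the risk of Morozov's rule tends to $2n\sigma^2$. The risk of the rule of [22], with $\sigma=20$ and $t=1$, tends to about $1.88\,n\sigma^2$ (Lemma 3).

Existing risk bounds do not answer the question. For anisotropic TV, Hütter and Rigollet [8] proved a bound of order $\sigma\,\mathrm{TV}(f^*)\log n$, plus lower-order terms, for a fixed parameter. This is nearly minimax [19]. Chatterjee and Goswami [3] obtained a similar rate for a discrepancy principle that also estimates $\sigma$. These bounds exceed $n\sigma^2$ when $\mathrm{TV}(f^*)$ is large.

Improvement for every signal is the phenomenon of James and Stein [9], [20]. It has been established for adaptive ridge regression under spectral conditions [1], and for specially designed thresholding rules [14], [23]. The closest idea is due to Kuriki and Takemura [12], who shrink toward a fixed convex set by an amount governed by its curvature. None of these estimators solves (2). To our knowledge no such result is available for TV, where the penalty couples neighbouring pixels and the solution has no closed form.

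We study the equation

$$\|Hf-g\|^2+\frac1\lambda\mathrm{TV}(f)=a\sigma^2.\tag{4}$$

Equations of this type are known as damped Morozov principles [10], [11] or $\chi^2$ principles [15]. The left side equals $\langle g-Hf,g\rangle$. If $H=I$ and TV is replaced by the Euclidean norm, (4) therefore yields the positive-part James–Stein estimator, which improves on $g$ for $0<a\le2(n-2)$. For isotropic TV with periodic boundary conditions we prove three results.

1. In denoising, the corresponding range is $0<a\le n/4-2$. It is exact for even $n_1,n_2$ (Theorem 1).
2. For an invertible periodic blur there are explicit, possibly empty, ranges of $a$ on which the inverse filter is beaten, in prediction error and in restoration error (Theorem 2).
3. In denoising square images of side at least 32, improvement on every image is compatible with the rate of [8], up to constants and an additive term $O(\sigma^2\sqrt n)$ (Theorem 3).

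The main tool concerns the DF, whose computation is left open in [22]. An exact formula involving a large linear system has since been found [21], and Monte Carlo and learned approximations are in use [17], [4]. We need an explicit inequality valid for all data. For $H=I$, ours says that $\mathrm{DF}/n$ is at least half of (3) once the step size $t$ is replaced by $\mathrm{TV}(f)/(2n)$.

Section II sets up the dual problem and states this inequality. Section III analyses (4), and Section IV constructs the rule that has both guarantees. Section V concludes. The lemmas are proved in the Appendix.

## II. Primal-dual Model and Degrees of Freedom

### A. Notations

Pixels are indexed by $x\in\mathbb Z_{n_1}\times\mathbb Z_{n_2}$, with $n_1,n_2\ge3$ throughout. We write $v^\circ$ for an image $v$ minus its mean, and set

$$(\nabla f)_x=(f_{x+e_1}-f_x,\;f_{x+e_2}-f_x),\qquad \mathrm{TV}(f)=\sum_x|(\nabla f)_x|,$$

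where $|\cdot|$ is the Euclidean norm on $\mathbb R^2$. Since $\|\nabla\|^2\le8$, we have $\mathrm{TV}(f)\le\sqrt{8n}\,\|f\|$. The symbol of $\nabla$ at a discrete frequency $\omega$ is $d(\omega)=(e^{i\omega_1}-1,e^{i\omega_2}-1)^T$.

The blur $H$ is an invertible periodic convolution that preserves constants. Its symbol is $\hat h$, and $h_{\min}=\min|\hat h|$. Put $L=\nabla H^{-1}$ and $\Lambda=\|L\|^2=\max|d|^2/|\hat h|^2$.

We use two weights, $W_1=I$ and $W_2=h_{\min}^2(HH^T)^{-1}$, with symbols $w_j\le1$, and write $\|v\|_j^2=\langle v,W_jv\rangle$. The risks are

$$\mathcal R_j(f)=\mathbb E\|H(f-f^*)\|_j^2 .$$

Thus $\mathcal R_1$ is the prediction error, and $\mathcal R_2=h_{\min}^2\,\mathbb E\|f-f^*\|^2$ is the scaled restoration error. The inverse filter $H^{-1}g$ has $\mathcal R_j=\sigma^2\operatorname{tr}W_j$.

Let $\gamma_j>0$ be the smaller eigenvalue of the $2\times2$ matrix

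$$\Gamma_j=\frac1n\sum_\omega \frac{w_j}{|\hat h|^2}\operatorname{Re}(dd^*),$$

and define

$$\kappa_j=\frac{n\gamma_j}{\Lambda},\qquad \zeta^2=\Lambda\sum_{\omega\ne0}\frac{|\hat h|^2}{|d|^2}\ \ge 1.\tag{5}$$

### B. Primal-dual Model

Write $\alpha=1/\lambda$, $A=\{p:\max_x|p_x|\le1\}$ and $K=L^TA$. The set $K$ is a compact convex neighbourhood of $0$ in the space of zero-mean images. By the usual duality [2], [22], the residual of the solution $f$ of (2) is a projection:

$$r=g-Hf=\mathcal P_{\alpha K}(g)=\alpha L^Tp,\qquad p\in A,\quad\langle p_x,(\nabla f)_x\rangle=|(\nabla f)_x|.\tag{6}$$

It is the gradient with respect to $g$ of

$$\begin{aligned}\Phi_\alpha(g)&=\min_f\big\{\tfrac12\|Hf-g\|^2+\alpha\mathrm{TV}(f)\big\}\\&=\max_{r\in\alpha K}\big\{\langle r,g\rangle-\tfrac12\|r\|^2\big\}=\tfrac12\|g\|^2-\tfrac12\operatorname{dist}(g,\alpha K)^2.\end{aligned}\tag{7}$$

We abbreviate

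$$R=\|r\|^2,\qquad P=\alpha\mathrm{TV}(f)=\langle r,Hf\rangle,\qquad G=R+P=\langle r,g\rangle.$$

From (6) we get $R\le\alpha^2n\Lambda$. Hence, if $r\neq0$,

$$\lambda\mathrm{TV}(f)=P/\alpha^2\le n\Lambda P/R.\tag{8}$$

### C. Degrees of Freedom

For fixed $\alpha$, the Jacobian $M=\partial r/\partial g$ exists for almost every $g$. It is the Hessian of $\Phi_\alpha$, so it is symmetric and $0\preceq M\preceq I$. Adding a constant or a small multiple of $Hf$ to $g$ does not change the projection. Therefore $M\mathbf 1=MHf=0$. The residual DF is $\operatorname{tr}M$.

**Lemma 1.** *Wherever $M$ exists and $r\ne0$,*

$$\operatorname{tr}(W_jM)\ge\frac{n^2\gamma_j}{n\Lambda+\lambda\mathrm{TV}(f)}\ge\kappa_j\frac{R}{R+P}.\tag{9}$$

*If $H=I$, then also*

$$\operatorname{tr}M\ge\frac{n^2}{2n+\lambda\mathrm{TV}(f)}.\tag{10}$$

The idea is that each dual vector $p_x$ can be rotated inside its disc, at a second-order cost proportional to $|(\nabla f)_x|$. This is where isotropy is used.

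## III. Regularization Parameter Selection

### A. The Damped Discrepancy Principle

Fix $a>0$. If $\|g^\circ\|^2>a\sigma^2$, let $f_a$ solve (2) with $\lambda$ determined by (4), that is, by $G=a\sigma^2$. Otherwise let $f_a$ be the constant image with the mean of $g$, which solves (2) for all small $\lambda$. In this case we set $\alpha=\infty$ and $P=0$. The residual $r_a=g-Hf_a$ always satisfies $\|r_a\|^2\le a\sigma^2$.

Since $\lambda$ now depends on $g$, the Jacobian of the residual is no longer $M$.

**Lemma 2.** *If $\|g^\circ\|^2>a\sigma^2$, then $G-a\sigma^2$ has exactly one zero in $\alpha$, and is negative before it and positive after it. The map $g\mapsto r_a$ is globally Lipschitz. For almost every $g$ with $\|g^\circ\|^2>a\sigma^2$, the matrix $M$ exists at the selected $\alpha$, and*

$$\frac{\partial r_a}{\partial g}=M-\frac{(r-Mr)(r+Mr)^T}{P+\rho},\qquad\rho=\langle r,r-Mr\rangle.\tag{11}$$

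*The rank-one term has norm at most $2\zeta$.*

The zero can be found by the update $\alpha\leftarrow a\sigma^2\alpha/G$, an analogue of Chambolle's update for Morozov's principle [2]. The right side equals $a\sigma^2/\langle\mathcal P_K(g/\alpha),g\rangle$. It is continuous in $\alpha$, and nondecreasing because $\mathcal P_K$ is monotone. By Lemma 2 the iterates converge monotonically from any positive starting value.

### B. Risk Analysis

The rule is scale equivariant, so we take $\sigma=1$ in the risk calculations. Stein's identity [20] states that $\mathbb E\langle\varepsilon,F(g)\rangle=\mathbb E\operatorname{tr}(\partial F/\partial g)$ for Lipschitz $F$. It gives

$$\mathcal R_j(f_a)=\operatorname{tr}W_j-\mathbb E\Delta,\qquad\Delta=2\operatorname{tr}\Big(W_j\frac{\partial r_a}{\partial g}\Big)-\|r_a\|_j^2.\tag{12}$$

It suffices to show that the gain $\Delta$ is positive almost everywhere.

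Where $\|g^\circ\|^2<a$ we have $r_a=g^\circ$, so

$$\Delta\ge2\sum_{\omega\ne0}w_j-a.\tag{13}$$

Where $\|g^\circ\|^2>a$, put $s=R/a\in(0,1)$. By (11),

$$\Delta\ge2\operatorname{tr}(W_jM)-2T_j-as,\qquad T_j=\frac{\|r\|_j^2-\|Mr\|_j^2}{P+\rho}.\tag{14}$$

The term $T_j$ is the cost of choosing $\lambda$ from the data. We claim that

$$T_1\le s+s^3,\qquad T_2\le4\zeta s.\tag{15}$$

Let $m=\langle r,Mr\rangle/R\in[0,1]$. Then $\|Mr\|^2\ge m^2R$ and $P+\rho=a(1-sm)$, so $T_1\le s(1-m^2)/(1-sm)$. The first claim follows from

$$(1+s^2)(1-sm)-(1-m^2)\ge(s-m)^2\ge0.$$

For the second claim, if $s\le1/2$ then $T_2\le R/P\le2s$. If $s>1/2$, Lemma 2 gives $T_2\le2\zeta\le4\zeta s$.

To test sharpness we use the checkerboard $\chi_x=(-1)^{x_1+x_2}$ and the following condition.

**(S)** Both $n_1$ and $n_2$ are even, and one of the following holds:

- $H=I$; or
- $n_1=n_2$, and $|\hat h|$ is invariant under $\omega_1\leftrightarrow\omega_2$ and $\omega_1\mapsto-\omega_1$ and attains its minimum at $(\pi,\pi)$.

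**Lemma 3.** *Assume* (S). *Then*

$$\kappa_j=\frac18\sum_\omega(1-\cos\omega_1\cos\omega_2)\Big(\frac{h_{\min}}{|\hat h(\omega)|}\Big)^{2j},\tag{16}$$

*which equals $n/8$ for $H=I$. Let $f^*=\beta\chi$ with $\beta\to\infty$.*

*(i) For every $a>0$,*

$$\mathrm{TV}(f^*)^2\big(\mathcal R_j(f_a)-\sigma^2\operatorname{tr}W_j\big)\to a\sigma^4n\Lambda\,(a+2-2\kappa_j).$$

*(ii) If $H=I$, the risk of the discrepancy principle with a fixed $\tau>0$ tends to $(1+\tau)n\sigma^2$. The same holds for the two-pass rule (3), with $\tau=(1+\sqrt8\,t/\sigma)^{-1}$.*

**Theorem 1.** *Let $H=I$ and $0<a\le n/4-2$. Then $\mathbb E\|f_a-f^*\|^2<n\sigma^2$ for every $f^*$. Moreover,*

$$n\sigma^2-\mathbb E\|f_a-f^*\|^2\ \ge\ \Big(2-\frac{8(a+2)}n\Big)\frac{n^2\sigma^2}{2n+(\mathrm{TV}(f^*)/\sigma+2n)^2/a}.\tag{17}$$

*If $n_1,n_2$ are even and $a>n/4-2$, the risk exceeds $n\sigma^2$ for some $f^*$.*

*Proof:* Suppose $\|g^\circ\|^2>a$. By (10) and (8),

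$$\operatorname{tr}M\ge\frac{nR}{2R+8P}=\frac n8\cdot\frac{s}{1-3s/4}\ge\frac n8(s+s^3).$$

Hence (14) and (15) give

$$\Delta>2\operatorname{tr}M-(a+2)(s+s^3)\ge\Big(2-\frac{8(a+2)}n\Big)\operatorname{tr}M\ge0.\tag{18}$$

If $\|g^\circ\|^2<a$, then (13) gives $\Delta>n$. The first assertion follows from (12).

Next, $a=\langle r,g\rangle\le\alpha\mathrm{TV}(g)$ and $\mathrm{TV}(f)\le\mathrm{TV}(g)$. So (10) implies

$$\operatorname{tr}M\ge\frac{n^2}{2n+\mathrm{TV}(g)^2/a}.\tag{19}$$

The resulting lower bound for $\Delta$ is at most $n$, so it holds in both regions. Since $\mathbb E\,\mathrm{TV}(\varepsilon)^2\le n\,\mathbb E\|\nabla\varepsilon\|^2=4n^2$, we have $\mathbb E\,\mathrm{TV}(g)^2\le(\mathrm{TV}(f^*)+2n)^2$. Jensen's inequality now gives (17). The last assertion is Lemma 3(i). ■

### C. Deblurring

**Theorem 2.** *Let $H$ be an invertible periodic convolution that preserves constants.*

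*(i) If $0<a<2\kappa_1-4$, then $\mathbb E\|H(f_a-f^*)\|^2<n\sigma^2$ for every $f^*$.*

*(ii) If $0<a<2\kappa_2-8\zeta$, then $\mathbb E\|f_a-f^*\|^2<\mathbb E\|H^{-1}g-f^*\|^2$ for every $f^*$.*

*(iii) Under* (S), *the conclusion of (i) fails for positive $a>2\kappa_1-2$, and that of (ii) fails for positive $a>2\kappa_2-2$.*

*Proof:* Where $\|g^\circ\|^2>a$, combine (9), (14) and (15). This gives $\Delta\ge(2\kappa_1-4-a)s$ for $j=1$ and $\Delta\ge(2\kappa_2-8\zeta-a)s$ for $j=2$. In the other region use (13) together with

$$2\kappa_j\le\frac n\Lambda\operatorname{tr}\Gamma_j\le\sum_{\omega\ne0}w_j.$$

Part (iii) is Lemma 3(i). ■

Comparison with $H=I$, where $\gamma_j=1$, shows that $\kappa_j\ge n/(8\operatorname{cond}(H)^{2j})$. For square images, the bound $|d(\omega)|\ge2|\omega|/\pi$ on $[-\pi,\pi]^2$ gives

$$\sum_{\omega\ne0}|d(\omega)|^{-2}=O(n\log n),\tag{20}$$

and so $\zeta=O(\operatorname{cond}(H)\sqrt{n\log n})$. Thus, for large square images and bounded condition number, both ranges have length of order $n$. Under (S) their endpoints are then sharp up to a factor $1+o(1)$. For severely ill-conditioned blurs the ranges may be empty.

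## IV. Uniform Improvement with a Nearly Minimax Rate

Now let $H=I$ and $n_1=n_2=N$. Since $\|f_a-f^*\|\ge\|\varepsilon\|-\sigma\sqrt a$, each level allowed by Theorem 1 leaves a risk of at least about $n\sigma^2/4$, even on a constant image. Removing nearly all the noise requires $a$ to be at least about $n$, and such a level harms the checkerboard.

Inequality (10) shows that a level close to $n$ still has a positive gain at data for which it selects $\alpha\ge\sigma/\sqrt2$. One pilot solve detects this case. Algorithm 1 passes gradually from the low level to the high one, so that the switch itself costs little. Data-dependent mixtures of Stein estimators go back to George [6], whose weights are of a different kind.

**Algorithm 1** Two-Level Damped Discrepancy Principle

**Input:** $g$, $\sigma$.

1. Set $a_-=n/8$ and $a_+=n-N$.
2. Solve (2) with $\lambda=\sqrt2/\sigma$, obtaining $f_0$. Set $G_0=\langle g-f_0,g\rangle/\sigma^2$.
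3. Set $q=\min\{1,\ \max(a_+-G_0,0)/(12N)\}$.
4. **Return** $\hat f=f_{a_+}$ with probability $q$, and $\hat f=f_{a_-}$ otherwise.

The output always solves (2) for some $\lambda$. By convexity of the loss, the next theorem also holds for the deterministic average $qf_{a_+}+(1-q)f_{a_-}$.

**Theorem 3.** *Let $H=I$ and $n_1=n_2=N\ge32$. For every $f^*$, the output of Algorithm 1 satisfies both*

$$\mathbb E\|\hat f-f^*\|^2<n\sigma^2\tag{21}$$

*and, with an absolute constant $C$,*

$$\mathbb E\|\hat f-f^*\|^2\le C\min_u\big\{\|u-f^*\|^2+\sigma\,\mathrm{TV}(u)\log n\big\}+C\sigma^2\sqrt n.\tag{22}$$

For $\sigma\sqrt n\le V\le\sigma n$, every estimator has worst-case risk at least a constant times $\sigma V$ on $\{\mathrm{TV}\le V\}$. This follows from [19], whose TV is equivalent to ours up to absolute constants. Taking $u=f^*$ in (22) shows that $\hat f$ is within $O(\log n)$ of the minimax risk on all these balls at once.

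### A. Proof of Uniform Improvement

Take $\sigma=1$. Subscripts $\pm$ refer to the levels $a_\pm$, and the subscript $0$ refers to the pilot solve, for which $\alpha_0=1/\sqrt2$.

The gradient $q'$ of $q$ vanishes almost everywhere outside $\Omega=\{G_0<a_+\}$. On $\Omega$ the gradient of $G_0$ is $r_0+M_0r_0$, which has norm at most $2N$. Thus $\|q'\|\le1/6$. The residuals $r_\pm$ are bounded and Lipschitz, so Stein's identity applies to $qr_++(1-q)r_-$. It gives

$$n-\mathbb E\|\hat f-f^*\|^2=\mathbb E\big[q\Delta_++(1-q)\Delta_-+2\langle q',r_+-r_-\rangle\big].\tag{23}$$

Outside $\Omega$ the integrand is $\Delta_-$, which is positive by the proof of Theorem 1. On $\Omega$ the last term has modulus at most

$$\tfrac13\big(\sqrt{a_+}+\sqrt{a_-}\big)<0.46N.$$

It remains to show that $\Delta_\pm>0.46N$ on $\Omega$. Where the corresponding solution is constant, this follows from (13). We treat the nonconstant cases.

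*High level.* On $\Omega$, Lemma 2 gives $\alpha_+>\alpha_0$, so $\lambda\mathrm{TV}(f)=P/\alpha_+^2\le2P$. By (10),

$$2\operatorname{tr}M\ge \frac{n^2}{n+P}\ge n-P.$$

Since $T_1\le2$, we obtain $\Delta_+\ge n-P-R-4=N-4>0.46N$.

*Low level.* On $\Omega$,

$$\mathrm{TV}(g)\le\mathrm{TV}(f_0)+\mathrm{TV}(r_0)\le\sqrt2P_0+\sqrt{8nR_0}\le\sqrt2\,(P_0+R_0+n)\le\sqrt8\,n.$$

Hence (19) with $a=n/8$ gives $\operatorname{tr}M\ge n/66$. By (18), $\Delta_->(n-16)/66$, which exceeds $0.46N$ for $N\ge32$. This proves (21). ■

### B. Proof of the Rate

Fix $u$ and put

$$\delta=\|u-f^*\|,\qquad V=\mathrm{TV}(u),\qquad B=\delta^2+V\log n+N.$$

As in [8], let $Z=\max_x|(\nabla(\nabla^T\nabla)^\dagger\varepsilon)_x|$, so that $|\langle\varepsilon^\circ,v\rangle|\le Z\,\mathrm{TV}(v)$ for all $v$. By (20), each of the $2n$ Gaussian coordinates in the definition of $Z$ has variance $O(\log n)$. Hence $\mathbb EZ=O(\log n)$.

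We first bound the risk of $f=f_{a_+}$, with selected parameter $\alpha$.

*Case $\alpha\ge2Z$, including $\alpha=\infty$.* We have

$$\|f-f^*\|^2=R-\|\varepsilon\|^2+2\langle\varepsilon,f-f^*\rangle.$$

The images $f-f^*$ and $\varepsilon$ have the same mean. Also $2\langle\varepsilon^\circ,f\rangle\le P$ and $R+P\le a_+$. Therefore

$$\|f-f^*\|^2\le\big|a_+-\|\varepsilon\|^2\big|+2\|\varepsilon-\varepsilon^\circ\|^2+2ZV+2|\langle\varepsilon^\circ,f^*-u\rangle|.\tag{24}$$

*Case $\alpha<2Z$.* Let $D=\operatorname{dist}(g-u,\alpha K)$. By (7) and subadditivity of TV,

$$a_+\le R+2P=2\Phi_\alpha(g)\le2\Phi_\alpha(g-u)+2\alpha V=\|g-u\|^2-D^2+2\alpha V.$$

Since $f-u=(g-u)-r$, we also have

$$\|f-u\|^2\le D\|f-u\|+\alpha\mathrm{TV}(f-u)-\alpha\mathrm{TV}(f)+\alpha V\le D\|f-u\|+2\alpha V.$$

These two inequalities give

$$\|f-u\|^2\le D^2+4\alpha V\le\big|\|g-u\|^2-a_+\big|+12ZV.\tag{25}$$

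Because $\mathbb E|\|\varepsilon\|^2-a_+|\le3N$, the right sides of (24) and (25) have expectation $O(B)$. Thus $\mathbb E\|f_{a_+}-f^*\|^2=O(B)$.

The low level is used only on the event $\{G_0>n-13N\}$. The function $\Phi_{\alpha_0}$ is $2N$-Lipschitz, and all entries of elements of $\alpha_0K$ have modulus at most $4\alpha_0<3$. Hence (7) gives

$$G_0\le2\Phi_{\alpha_0}(g)\le2\Phi_{\alpha_0}(\varepsilon)+4N\delta+\sqrt2V\le\sum_x\psi(\varepsilon_x)+4N\delta+\sqrt2V,$$

where $\psi(y)=y^2-\max(|y|-3,0)^2$. The summands are independent, with finite variance and mean $1-c_0$ for an absolute constant $c_0>0$.

Choose an absolute $c>0$ so small that $B\le cn$ implies $13N+4N\delta+\sqrt2V\le c_0n/2$. If $B\le cn$, Chebyshev's inequality shows that the event has probability $O(1/n)$. Since $\|f_{a_-}-f^*\|^2\le2\|\varepsilon\|^2+2a_-$, the Cauchy–Schwarz inequality bounds its contribution to the risk by $O(N)$. If $B>cn$, then (21) bounds the risk by $B/c$. This proves (22). ■

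## V. Conclusion

Isotropic TV denoising has a Stein effect. A damped discrepancy principle lowers the mean squared error of every image for $0<a\le n/4-2$, and for even side lengths this range is exact. On square images of side at least 32, the same guarantee can be combined with a nearly minimax rate. Both results rest on a lower bound for the degrees of freedom that has the form of the Wen–Chan formula.

The guarantees hold in expectation, for known $\sigma$ and periodic boundary conditions. We have not treated estimated noise levels or singular blurs, and we make no claim about how the rules compare on test images.

## VI. Appendix

### A. Proof of Lemma 1

*Proof:* Take $p$ from (6), and choose a unit vector $\xi_x\perp p_x$ at each pixel. Then $\xi_x\perp(\nabla f)_x$ as well. Define the image $b_x$ by $\langle b_x,v\rangle=\langle\xi_x,(Lv)_x\rangle$. By Parseval's identity, $\|b_x\|_j^2=\xi_x^T\Gamma_j\xi_x\ge\gamma_j$.

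For real numbers $\theta_x$ and $\eta$, set

$$p_x(\eta)=\cos(\lambda\eta\theta_x)\,p_x+\sin(\lambda\eta\theta_x)\,\xi_x.$$

Then $p(\eta)\in A$, and

$$r(\eta):=\alpha L^Tp(\eta)=r+\eta\sum_x\theta_xb_x+O(\eta^2).$$

Inserting $r(\eta)$ in the maximum in (7) gives, for any image $v$,

$$\Phi_\alpha(g+\eta v)\ge\Phi_\alpha(g)+\eta\langle r,v\rangle+\langle r(\eta)-r,\,Hf+\eta v\rangle-\tfrac12\|r(\eta)-r\|^2.$$

Here $\langle r(\eta)-r,Hf\rangle=\alpha\sum_x(\cos(\lambda\eta\theta_x)-1)|(\nabla f)_x|$. Comparing terms of order $\eta^2$, we obtain

$$\langle v,Mv\rangle\ge2\sum_x\theta_x\langle b_x,v\rangle-\Big\|\sum_x\theta_xb_x\Big\|^2-\lambda\sum_x\theta_x^2|(\nabla f)_x|.$$

Put $c_x=\|b_x\|_j^{-2}\le1/\gamma_j$ and $Q=\sum_xc_xb_xb_x^T$. The choice $\theta_x=yc_x\langle b_x,v\rangle$, with $y\in\mathbb R$, yields

$$M\succeq2yQ-y^2Q^2-y^2\lambda\sum_xc_x^2|(\nabla f)_x|\,b_xb_x^T.$$

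We have $\operatorname{tr}(W_jQ)=n$. Taking the trace against $W_j$ and optimizing over $y$ gives

$$\operatorname{tr}(W_jM)\ge\frac{n^2}{\operatorname{tr}(W_jQ^2)+\lambda\mathrm{TV}(f)/\gamma_j}.\tag{26}$$

Since $Q\preceq L^TL/\gamma_j$, we have $Q^2\preceq(\Lambda/\gamma_j)Q$, and so $\operatorname{tr}(W_jQ^2)\le n\Lambda/\gamma_j$. Together with (8), this proves (9).

Now let $H=I$. Then $b_x$ is supported on the triangle $\{x,x+e_1,x+e_2\}$, with entries $-\xi_{x,1}-\xi_{x,2}$, $\xi_{x,1}$ and $\xi_{x,2}$. Thus $\|b_x\|^2=1+(\xi_{x,1}+\xi_{x,2})^2$ and $\gamma_1=1$.

Let $u_x=b_x/\|b_x\|$. Three numbers with sum $0$ and sum of squares $1$ have sum of fourth powers $1/2$, so $\sum_zu_x(z)^4=1/2$. Each pixel lies in three triangles. Since $n_1,n_2\ge3$, two distinct triangles share at most one pixel. Therefore

$$\operatorname{tr}Q^2=n+\sum_z\sum_{x\ne x'}u_x(z)^2u_{x'}(z)^2\le n+2\sum_z\sum_xu_x(z)^4=2n.$$

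Substituting in (26) proves (10). ■

### B. Proof of Lemma 2

*Proof:* The residual $r=\alpha\mathcal P_K(g/\alpha)$ is locally Lipschitz in $(\alpha,g)$. Comparing minimizers at two parameters shows that $R$ is nondecreasing in $\alpha$. Since $G=\Phi_\alpha+R/2$, it follows that

$$G(\alpha')-G(\alpha)\ge(\alpha'-\alpha)\,\mathrm{TV}(f'),\qquad\alpha<\alpha',\tag{27}$$

where $f'$ is the solution at $\alpha'$.

As $\alpha\to0$ we have $G\to0$. If $\mathrm{TV}(f)=0$, which holds for large $\alpha$, then $r=g^\circ$ and $G=\|g^\circ\|^2$. So for $\|g^\circ\|^2>a\sigma^2$ a zero exists, and $\mathrm{TV}(f)>0$ at every zero. By (27) the zero is unique and the sign changes as stated. Near the zero, the slope of $G$ in $\alpha$ has a positive lower bound, locally uniformly in $g$. Hence the zero $\alpha(g)$ is locally Lipschitz.

Put $z=g/\alpha(g)$. Equation (4) gives

$$g=\sigma\sqrt a\;z\,\langle\mathcal P_Kz,z\rangle^{-1/2}.$$

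The right side is locally Lipschitz on nonconstant images, so it maps null sets to null sets. By Rademacher's theorem [13], $\mathcal P_K$ is therefore differentiable at $z$ for almost every $g$.

At such points where $\alpha(g)$ is also differentiable, the identity $Mg=Mr$ gives

$$\mathrm dr=M\,\mathrm dg+(r-Mr)\,\mathrm d\alpha/\alpha.$$

Differentiating $\langle r,g\rangle=a\sigma^2$ gives

$$\langle r+Mr,\mathrm dg\rangle+(P+\rho)\,\mathrm d\alpha/\alpha=0.$$

These two equations prove (11).

To bound the rank-one term, let $\mu=(Hf)^\circ$. The two rows of $\nabla(\nabla^T\nabla)^\dagger H^T$ belonging to a pixel have total squared norm $\zeta^2/(n\Lambda)$. Hence

$$\|\mu\|^2=\langle\nabla f,\nabla(\nabla^T\nabla)^\dagger H^T\mu\rangle\le\frac{\zeta}{\sqrt{n\Lambda}}\,\mathrm{TV}(f)\,\|\mu\|.$$

The matrix $I-M$ is positive semidefinite and fixes $\mu$, so

$$\rho\ge\frac{\langle r,\mu\rangle^2}{\|\mu\|^2}=\frac{P^2}{\|\mu\|^2}\ge\frac{\alpha^2n\Lambda}{\zeta^2}\ge\frac R{\zeta^2}.$$

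Also $\|r-Mr\|\le\sqrt\rho$ and $\|r+Mr\|\le2\sqrt R$. The rank-one term thus has norm at most $2\sqrt{R/\rho}\le2\zeta$.

It follows that $r_a$ is locally $(1+2\zeta)$-Lipschitz outside the cylinder $\|g^\circ\|^2\le a\sigma^2$. Inside the cylinder it equals $g^\circ$. It is continuous across the boundary, because outside

$$\|g^\circ-r_a\|^2=\|g^\circ\|^2-2a\sigma^2+R\le\|g^\circ\|^2-a\sigma^2.$$

The cylinder is convex, so it cuts any segment into at most three pieces. Hence $r_a$ is globally Lipschitz. ■

### C. Proof of Lemma 3

*Proof:* Under (S), $\Lambda=8/h_{\min}^2$ and $w_j(\pi,\pi)=1$. The diagonal entries of $\Gamma_j$ are equal, and its off-diagonal entry is

$$\frac1n\sum_\omega \frac{w_j}{|\hat h|^2}(1-\cos\omega_1)(1-\cos\omega_2)\ge0.$$

So $\gamma_j$ is attained at $\xi=(1,-1)/\sqrt2$. We have $|\xi^Td|^2=1-\cos(\omega_1-\omega_2)$, and the sine terms cancel by symmetry. This gives (16).

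Since $(\nabla\chi)_x=-2\chi_x(1,1)$, TV is smooth near $\chi$. Its gradient at $\chi$ is $\sqrt8\,\chi$, and $\xi$ is orthogonal to every $(\nabla\chi)_x$.

(i) Take $\sigma=1$ and $V=\mathrm{TV}(f^*)=\sqrt8\,n\beta$. Work first on the event $\|\varepsilon\|\le\sqrt\beta$, where all the following limits are uniform. Since $\|r_a\|^2\le a$, we have $f_a/\beta\to\chi$.

Let $J=\mathrm{TV}\circ H^{-1}$, with derivatives evaluated at $Hf_a$. Then

$$r=\alpha J',\qquad M=\alpha J''(I+\alpha J'')^{-1},\qquad J''=\sum_x\frac{b_xb_x^T}{|(\nabla f_a)_x|},$$

where $b_x$ is as in Appendix A. Moreover $\|J'\|_j^2\to n\Lambda$, $\|b_x\|_j^2\to\gamma_j$ and $|(\nabla f_a)_x|\sim V/n$.

From $P\le a$ we get $\alpha=O(1/\beta)$. Hence $R\to0$, $M\to0$ and $\alpha\sim a/V$. It follows that

$$V^2\|r\|_j^2\to a^2n\Lambda,\qquad V^2\operatorname{tr}(W_jM)\to an^2\gamma_j,\qquad V^2T_j\to an\Lambda.$$

Since $\Delta=2\operatorname{tr}(W_jM)-2T_j-\|r\|_j^2$, we obtain

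$$V^2\Delta\to an\Lambda(2\kappa_j-2-a).$$

The complementary event has probability exponentially small in $\beta$, and $\Delta$ is bounded by Lemma 2. So (12) proves (i).

(ii) Let $c^2=\tau n\sigma^2$ and fix $\varepsilon$. For large $\beta$ the constraint is active, and $f/\beta\to\chi$. Hence $\lambda r\to\sqrt8\,\chi$ with $\|r\|=c$. This means that $r\to c\chi/\sqrt n$ and $\lambda\to\sqrt{8n}/c$. By dominated convergence the risk tends to

$$\mathbb E\|\varepsilon-c\chi/\sqrt n\|^2=n\sigma^2+c^2.$$

For the two-pass rule, the first pass gives $\lambda\to\sqrt8/\sigma$. The value (3) is then at most $1$ and tends to $(1+\sqrt8\,t/\sigma)^{-1}$, so the same argument applies to the second pass. ■
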